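\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\def\la{\leftarrow}
\def\ra{\rightarrow}
\def\up{\uparrow}
\def\Nat{\mathit{Nat}}
\def\pre{\mathrm{pre}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}{\Large\bf L'Indécidabilité du Filtrage au Cinquième Ordre
et contre Tout Terme Clos autre qu'une Projection Atomique}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Résumé}~: Dans le $\lambda$-calcul simplement typé à un type
atomique, modulo $\beta\eta$, le filtrage contre un terme clos fixé est
décidable si et seulement si ce terme est une projection sur un argument de type
atomique. Contre l'entier de Church $2$, il est indécidable dès le cinquième
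ordre.

\bigskip

\begin{center}{\Large\bf The Undecidability of Pattern Matching at Fifth Order
and against Every Closed Term but the Atomic Projections}\end{center}

\noindent{\bf Summary}: In the simply typed $\lambda$-calculus with one atomic
type, modulo $\beta\eta$, matching against a fixed closed term is decidable if
and only if this term is a projection on an argument of atomic type. For every
other term, one unknown of order seven gives undecidability. Order six is enough
for the Church numeral $1$, and order five for the numeral $2$. Fifth order
matching is therefore undecidable in all eight calculi of the cube. These
results contradict the decidability theorem published by Stirling.

\section*{Abridged Version}

Let $b$ be a closed simply typed term. {\it Matching against $b$} is the
following problem: given a closed term $F$, is there a closed term $X$ such that
$(F~X)=b$ modulo $\beta\eta$? This is Statman's range question \cite{Statman}
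with a fixed right-hand side. The {\it order} of an instance is the order of the
type of $X$.

Huet \cite{Huet} conjectured that simply typed matching is decidable. Dowek
proved this at order three \cite{Dowek94}. Padovani proved it at order four
\cite{Padovani00}, and at every order for atomic right-hand sides
\cite{Padovani96}.

In Barendregt's cube \cite{Barendregt}, dependent types make third order
matching undecidable \cite{Dowek91}. The erratum to that note leaves the
calculus $\lambda\underline{\omega}$ open. In $\lambda 2$, matching is
undecidable at infinite order \cite{Dowek93}, and that paper leaves the finite
orders open. In both calculi the third order is decidable
\cite{Spring1,Spring2}.

Modulo $\beta$ alone, simply typed matching is undecidable
\cite{Loader03,Dudenhefner}, by proofs that depend on the absence of $\eta$.
Modulo $\beta\eta$, Stirling \cite{Stirling} published a proof of decidability
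at all orders. Each of the following three theorems is incompatible with his
result. We have not located the step of his argument that fails. Our
undecidability proofs are elementary and are given in full.

\medskip\noindent{\bf Theorem 1.} {\it Matching against the numeral
$\overline{2}$ is undecidable at order five.}

\medskip\noindent{\bf Theorem 2.} {\it Matching against the numeral
$\overline{1}$, which is an identity function, is undecidable at order six.}

\medskip\noindent{\bf Theorem 3.} {\it Matching against a closed term $b$ is
decidable if $b=\lambda x_1\dots x_p.\,x_i$ with $x_i$ of atomic type. For every
other $b$ it is undecidable at order seven.}

\medskip

Both of Padovani's theorems are thus optimal.

The idea is as follows. We apply the unknown to several lists of arguments. In
each case the result is a word. All these words meet their letters for the first
time in the same order, and they differ only by repetitions. We store the
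content of a queue in the pattern of repetitions. One argument of the unknown
produces the empty queue, and each of the others undoes one rewriting step. We
then show that substitution, the only other operation available to the unknown,
produces no new content.

Keeping unboundedly many cells in the bound variables of the unknown, and
checking them by finitely many evaluations, is an idea of Loader
\cite{Loader01}, Joly \cite{Joly} and Urzyczyn \cite{Urzyczyn}. The queue is
that of Post's normal systems \cite{Post43}.

\section{Typed $\lambda$-calculi and Normal Systems}

\begin{definition}
{\it Simple types} are built with $\ra$ from one atomic type $U$. Their order is
given by $o(U)=1$ and $o(A\ra B)=\max\{1+o(A),o(B)\}$. Equality is
$\beta\eta$-equivalence, and normal forms are $\eta$-long. A {\it closed} term
has no free variable and no constant. An {\it atomic projection} is a closed
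term $\lambda x_1\dots x_p.\,x_i$ with $x_i:U$.
\end{definition}

We let $L=U\ra U$ and $\Nat=L\ra L$, and we write $I$ for the identity of type
$L$. Applications are written in parentheses. If $g_1,\dots,g_n$ have type $L$,
the juxtaposition $g_1\dots g_n$ is their {\it composition}, and
$g_1\dots g_n\,M$ is this composition applied to $M:U$. The closed terms of type
$\Nat$ are the numerals $\overline{n}=\lambda g\kappa.\,g^n\kappa$. They are
multiplied by $m\cdot n=\lambda g.(m~(n~g))$.

In the notation of \cite{Dowek91}, the equation $(F~X)=b$ is the matching
problem $\langle[\forall U:Prop;\exists X:A],(F~X),b\rangle$, of order $o(A)$.
It makes sense in every calculus of the cube, where a solution may contain
further variables of arbitrary types. This freedom changes nothing.

\begin{proposition}\label{closed}
Let $F:A\ra B$, $b:B$ and $X_0:A$ be closed simply typed terms. Suppose that
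$(F~X)=b$ for a term $X:A$ of some calculus of the cube, in some context. Then
the equation has a closed simply typed solution.
\end{proposition}

\begin{proof}
Well-typed terms of the cube have unique $\beta\eta$-normal forms
\cite{Geuvers}. Let $\lambda\vec y.\,M$, with $M:U$, be the normal form of $X$.
Descend in $M$ as long as the head variables are bound in $X$. Only simple types
are met, and we stop at subterms $M_i:U$ whose head is a variable of the
context. Replace each $M_i$ by $(Y_i~\vec y_i)$, where $Y_i$ is new and
$\vec y_i$ lists the bound variables in scope. This gives a simply typed term
$X'$, from which $X$ is recovered by $Y_i\la\lambda\vec y_i.\,M_i$.

An outermost occurrence of some $Y_i$ in the normal form of $(F~X')$ would leave
the head of $M_i$ in the normal form of $(F~X)$. As $b$ is closed there is no
such occurrence, so $(F~X')=b$. Now substitute
$\lambda\vec y_i.(X_0~\vec y)$ for each $Y_i$.
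\end{proof}

\begin{proposition}[Padovani]\label{atoms}
Matching against an atomic projection is decidable.
\end{proposition}

\begin{proof}
Consider the terms without free variables over a finite set of constants of type
$U$. Call two such terms $X,X':A$ equivalent when $(G~X)=(G~X')$ for all such
terms $G:A\ra U$. Padovani \cite{Padovani96} computes from $A$ a finite set that
meets every equivalence class.

Let $b=\lambda\vec x.\,x_i$, and take three constants $c_0,c_1,c_2$. For $j=1,2$
let $\vec u_j$ be the list of arguments whose $i$-th member is $c_j$ and whose
other members are constant functions with value $c_0$. Then $(F~X)=b$ if and
only if $(F~X~\vec u_j)=c_j$ for $j=1,2$. This depends only on the class of $X$,
so we can decide whether a solution with constants exists. By
Proposition~\ref{closed}, a closed solution exists if and only if, in addition,
$A$ has a closed inhabitant. This too is decidable.
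\end{proof}

\begin{definition}
A {\it normal system} on a finite alphabet $\Sigma$ is a finite set of rules
$(c_1\dots c_m,\;d_1\dots d_r)$ with $m\geq1$ and $r\geq0$. Such a rule rewrites
the string $c_1\dots c_m\,s$ to $s\,d_1\dots d_r$. A string is {\it proper} if
no two adjacent characters in it are equal.
\end{definition}

\begin{proposition}[Post]\label{post}
Given a normal system and a string $s^0$ such that all the strings derivable
from $s^0$ are proper, it is undecidable whether the empty string $\varepsilon$
is derivable from $s^0$.
\end{proposition}

\begin{proof}
It is undecidable whether $s$ rewrites to $s'$ in a semi-Thue system whose rules
have non-empty sides \cite{Post47}. Add two brackets to the alphabet, read the
rules as normal rules, and add $([s'],\varepsilon)$ and the rule $(c,c)$ for
each character $c$. The non-empty strings derivable from $[s]$ are the rotations
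of the strings $[s'']$ such that $s$ rewrites to $s''$. So $\varepsilon$ is
derivable if and only if $s$ rewrites to $s'$. To make all strings proper,
replace every character $c$ by $c\#$, where $\#$ is new.
\end{proof}

From now on we fix such a system and such a string $s^0$.

\section{Families of Words}

\begin{definition}
A {\it letter} is a variable of type $L$ and an {\it end} is a variable of type
$U$. Both are called {\it symbols}. A normal term of type $U$ whose free
variables are symbols has the form $a_1\dots a_n\,z$ and is called a {\it word}.
Its {\it skeleton} is the list of its symbols in the order of their first
occurrences.

Let $E$ be the disjoint union of $\Sigma$ and $\{1,2,3,4,5\}$. A {\it family} is
a tuple $w=(w_e)_{e\in E}$ of words that have the same skeleton. We write $\leq$
for the order of this skeleton. We write $a\lhd_e a'$ when $a\leq a'$ and $a$
occurs at most once in $w_e$ before the first $a'$.
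\end{definition}

\begin{definition}
A family $w$ {\it carries} the string $s_1\dots s_n\in\Sigma^*$ {\it at} the
symbols
$$g_0\leq g_1\leq\dots\leq g_{n+1}\leq g_q\leq g_f\leq g_z,$$
which need not be distinct, when:
\begin{itemize}
\item[(C1)] $g_0\lhd_1 g_z$ and $g_0\lhd_2 g_f$;
\item[(C2)] $g_i\lhd_3 g_{i+1}$ for $0\leq i\leq n$;
\item[(C3)] $g_i\lhd_{s_i}g_q$ for $1\leq i\leq n$;
\item[(C4)] $g_{n+1}\lhd_4 g_z$ and $g_q\lhd_5 g_z$;
\item[(C5)] $g_f\lhd_e g_z$ for all $e\in\Sigma\cup\{3,4\}$;
\item[(C6)] $g_0$ occurs at least twice in $w_2$ before the first $g_z$.
\end{itemize}
We call these symbols the {\it witnesses}.
\end{definition}

By (C1) and (C6) we have $g_f<g_z$, so all the witnesses except possibly $g_z$
are letters. Informally, (C3) gives the content of the cells and (C2) links each
cell to the next. Condition (C4) locates the tail of the queue, and (C5) is used
to impose new conditions. Conditions (C1) and (C6) keep the whole structure in
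one piece, as the next proposition shows.

\begin{proposition}\label{subst}
Let $w$ and $u$ be families, and let $a$ be a symbol that does not occur in $u$.
Let $v_e=w_e[a\la u_e]$ if $a$ is an end, and
$v_e=w_e[a\la\lambda\kappa.\,u_e]$ if $a$ is a letter. Then $v$ is a family,
and every string carried by $v$ is carried by $w$ or by $u$.
\end{proposition}

\begin{proof}
We may assume that $a$ occurs in $w$. Let $\alpha_e$ be the part of $w_e$ before
the first $a$. If $a$ is a letter and $u$ ends with $\kappa$, then $v_e$ is
obtained by replacing each $a$ by a copy of $u_e$ without its end. Otherwise
$v_e=\alpha_e u_e$. In both cases the skeletons of $w$ and $u$ determine that of
$v_e$.

For a symbol $g$ of $v$, let $\hat g=a$ if $g$ first occurs in a copy of $u_e$,
and $\hat g=g$ otherwise. This does not depend on $e$. The first $g$ of $v_e$
comes from the first $\hat g$ of $w_e$, so the map $g\mapsto\hat g$ is monotone.
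Every occurrence of $\hat g$ before the first $\hat g'$ gives an occurrence of
$g$ before the first $g'$. Hence $g\lhd_e g'$ in $v$ implies
$\hat g\lhd_e\hat g'$ in $w$.

Let $v$ carry $s$. The images of the witnesses satisfy (C1)--(C5) in $w$. If
they satisfy (C6), then $w$ carries $s$. Suppose that they do not.

The occurrences of $g_0$ before the first $g_z$ in $v_e$ are of two kinds: those
that were already in $w_e$, and those in a copy of $u_e$. Whether a given kind
is present depends only on the two skeletons. As $g_0\lhd_1 g_z$, exactly one
kind is present, the same for every $e$. If it were the first kind, we would
have $\hat g_0=g_0$ and (C6) would hold in $w$. So it is the second kind, and
$\hat g_0=a$.

Since (C6) fails in $w$, only one copy of $u_2$ begins before the first $g_z$.
This copy contains the first two occurrences of $g_0$. By $g_0\lhd_2 g_f$, the
witnesses $g_0,\dots,g_f$ all have their first occurrence in it. Therefore $u$
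carries $s$ at the same witnesses, except that $g_z$ is replaced by the end of
$u$ when $\hat g_z\neq a$.
\end{proof}

\begin{definition}[The empty queue]
Let $\Omega_e=\lambda x\,t\,q\,f\,z.\,\omega_e$, where
$$\omega_1=\omega_3=xtqfz,\qquad \omega_2=xtqfxz,\qquad \omega_4=xxtqqfz,$$
$$\omega_5=xxttqffz,\qquad \omega_c=xxttqfz\quad(c\in\Sigma).$$
\end{definition}

\begin{proposition}\label{empty}
The family $\omega$ carries $\varepsilon$ at $(x,t,q,f,z)$, and it carries no
other string.
\end{proposition}

\begin{proof}
The first claim is immediate. Conversely, (C6) gives $g_0=x$ and $g_z=z$. Then
(C4) gives $g_q=q$ and $g_{n+1}=t$. If $n\geq1$, then $g_1$ is $x$ or $t$, and
(C3) fails.
\end{proof}

We now fix a rule $(c_1\dots c_m,\;d_1\dots d_r)$. Let $H$ be a variable of type
$L^{r+4}\ra U\ra U$. We call its argument places {\it ports} and name them, in
this order,
$$x',\;y_1,\dots,y_{r+1},\;q',\;f',\;z'.$$
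The last port has type $U$. We write $H[\dots]$ for $H$ applied to all its
arguments, which are specified as follows.
\begin{itemize}
\item The entry $a\la g$ puts the term $g:L$ at the port $a$.
\item The entry $a\up M$ puts the constant function with value $M$ at the port
$a$, or $M$ itself if $a=z'$. The evaluation thus goes on with $M$ at the first
use of $a$.
\item A port that is not mentioned receives $I$, except $z'$, which receives an
end $\bot$.
\end{itemize}

\begin{definition}[The step]\label{step}
Let $x,h_1,\dots,h_m,t,q,f$ be letters, let $z,\bot$ be ends, and put $h_0=x$.
We define the following terms of type $L$:
\begin{align*}
D&=h_1h_1\,h_2h_2\dots h_mh_m,\\
D_3&=h_1h_0\,h_2h_1\dots h_mh_{m-1},\\
D_c&=h_1\dots h_m\,x\ \text{ followed by the $h_i$ with $i\geq1$ and
  $c_i\neq c$}\qquad(c\in\Sigma),\\
R&=\lambda\kappa.\,H[y_1\la t,\;q'\la q,\;z'\up\kappa],\\
R'&=\lambda\kappa.\,H\big[y_1\up t\,H[q'\la q,\;z'\up\kappa],\;
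  q'\la q,\;z'\up\kappa\big].
\end{align*}
Let $O$ be the composition of $\lambda\kappa.\,H[z'\up\kappa]$ and of the terms
$\lambda\kappa.\,H[a\up\kappa,\;a'\up\bot]$, one for each port $a\neq z'$, where
$a'$ is the next port.

For $e\in\Sigma\cup\{3,4\}$, let $\Pi_e$ consist of the pair $(f',z')$ and of
\begin{itemize}
\item the pairs $(y_j,q')$ such that $j\leq r$ and $d_j=e$, if $e\in\Sigma$;
\item the pairs $(y_j,y_{j+1})$ for $1\leq j\leq r$, if $e=3$;
\item the pair $(y_{r+1},z')$, if $e=4$.
\end{itemize}
Let $N_e$ be obtained from $f$ by applying in turn, for each $(a,a')\in\Pi_e$,
the operation $g\mapsto\lambda\kappa.\,H[a\la g,\;a'\up\kappa]$. We let
\begin{align*}
V_1=V_2&=H[x'\la x\,D\,R'\,R\,O,\;f'\la f,\;z'\up z],\\
V_3&=x\;H[x'\la D_3,\;y_1\la t,\;q'\la q,\;z'\up O\,N_3\,z],\\
V_4&=x\,x\,D\,R'\,O\,q\,N_4\,z,\\
V_5&=x\,x\,D\,R\,O\,t\,f\,f\,z,\\
V_c&=x\,D_c\,R\,O\,N_c\,z\qquad(c\in\Sigma),
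\end{align*}
and finally
$$\Phi_e=\lambda H\,x\,h_1\dots h_m\,t\,q\,f\,z\,\bot.\;
H[x'\up V_e,\;a\up\bot\text{ for every other port }a].$$
The terms $\Phi_e$ are closed and have the same type, of order four.
\end{definition}

Let $w$ be a family in which the names of the ports may occur as symbols. We
call its other symbols {\it outer}, and we assume that they differ from
$x,h_i,t,q,f,z,\bot$. We say that $w$ is {\it regular} if all the ports occur in
it and $x'<y_1<\dots<y_{r+1}<q'<f'<z'$. We compute the words
$$v_e=(\Phi_e~(\lambda x'\vec y\,q'f'z'.\,w_e)~x~h_1\dots h_m~t~q~f~z~\bot).$$

If no port occurs in $w$, then $v=w$. Otherwise let $\alpha_e$ be the part of
$w_e$ before the first port. If this port is not $x'$, then $v_e=\alpha_e\bot$.
We call these two cases {\it trivial}.

In the remaining case write $w_e=\alpha\,x'\beta\,\zeta$, where $\zeta$ is the
end. Here and below, Greek letters other than $\zeta$ depend on $e$.
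\begin{itemize}
\item Let $\rho$ be $\beta$ with $y_1$ renamed to $t$, $q'$ renamed to $q$, and
the other ports erased.
\item Let $\rho^+$ be defined in the same way, but with $x'$ replaced by $D_3$.
\item Let $\tilde\rho=\rho$ if $t$ does not occur in $\rho$. Otherwise write
$\rho=\rho'\,t\,\rho''$ at the first $t$, and let $\tilde\rho$ be
$\rho'\,t\,\alpha\,\rho'$ followed by $\rho''$ with $t$ erased.
\end{itemize}
The term $R$ produces $\alpha\rho$ and the term $R'$ produces
$\alpha\tilde\rho$. So $v_e$ begins with the following {\it first pass} $P_e$:
$$\begin{array}{ll}
P_e=\alpha\,\alpha\,x\,D\,\alpha\,\tilde\rho\quad(e=1,2),\qquad\quad&
P_3=\alpha\,x\,\alpha\,D_3\,\rho^+,\\[2pt]
P_4=\alpha\,x\,x\,D\,\alpha\,\tilde\rho,&
P_5=\alpha\,x\,x\,D\,\alpha\,\rho,\\[2pt]
P_c=\alpha\,x\,D_c\,\alpha\,\rho\quad(c\in\Sigma).
\end{array}$$
In all of them the order of first occurrences is the same: the letters of
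$\alpha$, then $x,h_1,\dots,h_m$, then the new letters of $\rho$.

If $\zeta\neq z'$, then $v_e=P_e\zeta$. If $\zeta=z'$, the term $O$ repeats all
the outer letters and produces no other letter. It ends with $\bot$ unless $w$
is regular. So if $w$ is not regular, $P_e$ is followed by letters already seen
and then by $\bot$. If $w$ is regular, the new symbols after $P_e$ are $f$ and
$z$. In every case $v$ is a family.

For a letter $g>h_m$ of the first pass, let $g^\circ$ be the corresponding
letter of $w$. Thus $t^\circ=y_1$, $q^\circ=q'$, and $g^\circ=g$ otherwise. When
$w$ is regular, the following facts can be read from the definitions.
\begin{itemize}
\item[(R1)] For $e=1,2$, the subsequence of $v_e$ formed by $x$ and $f$ is, up
to the primes, the subsequence of $w_e$ formed by $x'$ and $f'$.
\item[(R2)] In $v_4$, the letter $t$ occurs once, and every other letter of the
first pass occurs at least twice before the first $f$.
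\item[(R3)] In $v_5$, the letter $q$ occurs as often as $q'$ does in $w_5$.
Every other letter of the first pass occurs at least twice before the first $f$,
and $f$ occurs twice.
\item[(R4)] For $e\in\Sigma\cup\{3,4\}$, the number of occurrences of $f$ in
$v_e$ is the product, over $(a,a')\in\Pi_e$, of the number of occurrences of $a$
before the first $a'$ in $w_e$. So $f\lhd_e z$ if and only if $a\lhd_e a'$ for
all these pairs.
\item[(R5)] Let $g,\tilde g>h_m$ be letters of the first pass and let
$e\in\Sigma\cup\{3\}$. Then $g\lhd_e\tilde g$ if and only if
$g^\circ\lhd_e\tilde g^\circ$. Also $h_m\lhd_3 g$ if and only if
$x'\lhd_3 g^\circ$, because $h_m$ occurs once in $D_3$.
\end{itemize}

\begin{proposition}\label{iff}
Let $w$ be regular, let $n\geq m$, and let
$h_m<g_{m+1}\leq\dots\leq g_n\leq t$. The following are equivalent:
\begin{itemize}
\item $v$ carries $c_1\dots c_m\,s_{m+1}\dots s_n$ at
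$(x,h_1,\dots,h_m,g_{m+1},\dots,g_n,t,q,f,z)$;
\item $w$ carries $s_{m+1}\dots s_n\,d_1\dots d_r$ at
$(x',g^\circ_{m+1},\dots,g^\circ_n,y_1,\dots,y_{r+1},q',f',z')$.
\end{itemize}
\end{proposition}\begin{proof}
In $v$, the conditions $h_{i-1}\lhd_3h_i$ and $h_i\lhd_{c_i}q$ for
$1\leq i\leq m$ always hold, and so does $t\lhd_4z$. The other conditions
correspond as follows.

By (R1), the two instances of (C1) are equivalent, and so are the two instances
of (C6). By (R3), $q\lhd_5z$ is equivalent to $q'\lhd_5z'$. By (R5), the
remaining conditions (C2) and (C3) of $v$ are equivalent to the links of $w$
from $x'$ to $y_1$ and to (C3) for the $g_i^\circ$. By (R4), condition (C5) for
$v$ is equivalent to all the conditions left for $w$: the links between the
$y_j$, condition (C3) for $y_1,\dots,y_r$, the condition $y_{r+1}\lhd_4z'$, and
(C5).
\end{proof}

\begin{proposition}\label{sound}
Let $w$ be any family. If $v$ carries a proper string $s$, then $w$ carries
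either $s$ or the result of rewriting $s$ by the rule.
\end{proposition}

\begin{proof}
In the trivial cases $w$ carries $s$, with the first port in place of $g_z$ if
$g_z=\bot$. Otherwise we distinguish four cases according to the position of
$g_0$.

\smallskip\noindent{\it Case 1: $g_0$ occurs in $\alpha$.} As $v_1$ begins with
$\alpha\alpha$, condition (C1) shows that $g_z$ occurs in $\alpha$. All the
conditions then concern the common prefix $\alpha_e$ of $v_e$ and $w_e$. So $w$
carries $s$.

\smallskip\noindent{\it Case 2: $g_0=h_i$ with $i\geq1$.} This letter is
immediately repeated in $v_1$, which contradicts (C1).

\smallskip\noindent{\it Case 3: $g_0>h_m$.} If $f$ occurs, it is immediately
repeated in $v_5$, so $g_q\neq f$ by (C4). Hence $g_0$ is a letter of $\rho$. If
$\zeta=z'$, the first pass of $v_1$ is followed by $\alpha\rho$, so $g_z$ is a
letter of $\rho$ by (C1). Whatever $\zeta$ is, all the witnesses are therefore
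symbols of $\rho\zeta$.

Suppose that $t$ occurs and that $g_0\leq t<g_z$. If $g_0<t$, then $g_0$ occurs
twice in the factor $\rho'\,t\,\alpha\,\rho'$ of $P_1$, which contradicts (C1).
If $g_0=t$, it occurs only once in $P_2$, which contradicts (C6). So either $t$
does not occur, or $g_z\leq t$, or $t<g_0$.

Cut $v_e$ at the first $g_z$ and erase the symbols smaller than $g_0$. In each
of the three situations, and for every $e$, the result is the same as for
$\alpha\rho\zeta$. So $w$ carries $s$ at the same witnesses, with $t$ and $q$
renamed to $y_1$ and $q'$.

\smallskip\noindent{\it Case 4: $g_0=x$.} The letter $x$ can occur twice in
$v_2$ only if $w$ is regular, and its second occurrence then comes after the
first pass. By (C6), $w$ is regular and $g_z\in\{f,z\}$. By (R3) and (C4),
$g_q=q$. By (R2), (C4) and (C5), both $g_{n+1}$ and $g_f$ belong to $\{t,f\}$.
As $t<q<f$, we get $g_{n+1}=t$, $g_f=f$ and $g_z=z$.

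We show by induction on $i=1,\dots,m$ that $i\leq n$, $g_i=h_i$ and $s_i=c_i$.
We know that $g_{i-1}=h_{i-1}$. In $v_3$ this letter is repeated just after the
first $h_i$, so $g_i\in\{h_{i-1},h_i\}$ by (C2). In particular $g_i\neq t$, and
so $i\leq n$. By (C3), $g_i$ occurs only once in $x\,D_{s_i}$. Hence $g_i=h_j$
for some $j\geq1$ with $c_j=s_i$. If $j=i-1$, then $s_i=c_{i-1}=s_{i-1}$, and
$s$ is not proper. So $j=i$.

In the same way, if $n>m$ then $g_{m+1}\neq h_m$. Proposition~\ref{iff} now
shows that $w$ carries the result of rewriting $s$.
\end{proof}

\begin{definition}
We introduce a variable $\Omega$, and one variable $\Phi$ for each rule. They
have the types of the terms defined above and are called {\it generators}. A
{\it program} is a normal term $M:U$ whose free variables are generators and
symbols. We write $M_e$ for the word obtained by substituting $\Omega_e$ and the
$\Phi_e$ for the generators and normalizing.
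\end{definition}

\begin{proposition}\label{main}
For every program $M$, the words $M_e$ form a family.

(i) If this family carries $s^0$, then $\varepsilon$ is derivable from $s^0$.

(ii) If $\varepsilon$ is derivable from a string $s$ of length $n$, then the
family of some program carries $s$ at distinct symbols
$(a_0,\dots,a_{n+1},q,f,z)$. The only other free symbol of this program is
$\bot$, and the subsequence of $M_2$ formed by $a_0$ and $f$ is $a_0fa_0$.
\end{proposition}

\begin{proof}
We show by induction on $M$ that the $M_e$ form a family and that, if
$\varepsilon$ is not derivable from $s^0$, this family carries no string
derivable from $s^0$.

The head of $M$ is a symbol or a generator. Each of its arguments is a program
under some abstractions, and these bind only symbols. Replace every argument of
type $L$ or $U$ by a new symbol. There are then three possibilities.
\begin{itemize}
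\item If the head is a symbol, we get words without repetition, which carry
nothing.
\item If the head is $\Omega$, we apply Proposition~\ref{empty}.
\item If the head is some $\Phi$, we apply the induction hypothesis to the body
of the first argument, and then Proposition~\ref{sound}.
\end{itemize}
We put the arguments back one at a time, using the induction hypothesis and
Proposition~\ref{subst}. This proves the first claim and (i).

For (ii) we use induction on the derivation. For $s=\varepsilon$ take
$(\Omega~a_0~a_1~q~f~z)$. Otherwise let $\Phi$ be the generator of the first
rule used. Let $M'$ be the program for the rewritten string, with its witnesses
renamed to $(x',a_{m+1},\dots,a_n,y_1,\dots,y_{r+1},q',f',z')$. Its family is
regular. By Proposition~\ref{iff} and (R1), we can take
$$M=(\Phi~(\lambda x'\vec y\,q'f'z'.\,M')~a_0\dots a_m~a_{n+1}~q~f~z~\bot).$$
\end{proof}

\section{Marked Words}

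Condition (C6) asks for a repetition, which is what leads to the numeral
$\overline2$. We now prepare a way to force (C6) using only conditions of the
form ``exactly once''. This section is not needed for Theorem~\ref{th1}.

\begin{definition}
A {\it gate} is a variable of type $(U\ra U)\ra U$. A normal term of type $U$
built from letters, gates and ends is a sequence of letters and gates followed
by a variable of type $U$. If this variable is bound in the argument of an
occurrence of a gate $k$, we say that this occurrence is {\it marked}, and we
write the variable as a special end $\bar k$. Regarding gates as letters, we
obtain the {\it underlying word} of the term. We let $\pre(w)$ be the set of
symbols that occur in $w$ before the marked occurrence.

A {\it marked family} is a tuple $(w_e)_{e\in E}$ of such terms whose underlying
words form a family and such that, if there is a mark,
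$$\pre(w_e)\subseteq\pre(w_2)\quad\text{for all }e.\eqno(*)$$
It carries the strings carried by the underlying family.
\end{definition}

We modify the generators as follows. The variables $x$ and $x'$ become gates.
The arguments $z$ and $z'$ are removed, and $\bar x$ and $\bar x'$ take over
their roles.

In $\omega_e$ we mark the first $x$, except in $\omega_2$, where we mark the
second.

In Definition~\ref{step}, passing $g$ at the port $x'$ and $M$ at the port $z'$
now means passing the single argument $\lambda\phi.\,g\,\phi\,M$, where
$\phi:L$. The letter $x$ now means $\lambda\kappa.(x~\lambda z.\kappa)$. There
are two exceptions to these conventions.
\begin{itemize}
\item For $e\neq1,2$, the term $V_e$ had the form $x\,V'$. It becomes
$(x~\lambda z.V')$.
\item In $V_1=V_2$, the outermost $H$ receives
$\lambda\phi.(x~\lambda z.\,D\,R'\,R\,O\,\phi\,z)$ at the port $x'$.
\end{itemize}
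The new terms $\Phi_e$ have order five. On underlying words they act exactly as
the old ones do.

\begin{proposition}\label{markstep}
The new $\omega$ is a marked family, and the new terms $\Phi_e$ transform marked
families into marked families.
\end{proposition}

\begin{proof}
Only $(*)$ has to be checked. It is clear for $\omega$ and in the trivial cases.
Otherwise $v$ has a mark in two situations.

Suppose that $w$ ends with $\bar k$, where $k$ is an outer gate. The mark of
$v_e$ comes from the last evaluation of $H$ in the first pass. Let $S$ be the
set of symbols that are $\leq t$ if $t$ occurs, and $\leq h_m$ otherwise. Then
$\pre(v_e)$ is included in the union of $S$ and of the image of $\pre(w_e)$
under the renaming and erasure that define $\rho$. For $e=2$ this inclusion is
an equality. So $(*)$ is preserved.

Suppose that $w$ is regular. For $e\neq1,2$, the set $\pre(v_e)$ consists of the
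symbols of $\alpha$. For $e=1,2$ it consists of these symbols, of all the
symbols of the first pass if $x'\in\pre(w_e)$, and of $f$ if $f'\in\pre(w_e)$.
Again $(*)$ is preserved.
\end{proof}

\begin{proposition}\label{marksubst}
Proposition~\ref{subst} holds for marked families. It also holds for the
substitution $v_e=w_e[k\la\lambda\phi.\,u_e]$, where $k$ is a gate not occurring
in $u$ and $\phi$ is a letter.
\end{proposition}

\begin{proof}
For a letter or an end $a$, only $(*)$ is new. If the mark comes from $w_e$,
then $\pre(v_e)$ is $\pre(w_e)$ with $a$ replaced by the letters and gates of
$u$. If it comes from $u_e$, then $\pre(v_e)$ consists of $\pre(u_e)$ and of the
symbols smaller than $a$ in $w$. In both cases $(*)$ is preserved.

Consider a gate $k$. If $\phi$ does not occur in $u$, the effect is that of
substituting a constant function for a letter. Otherwise write
$u_e=\mu_e\,\phi\,\nu_e$ at the first $\phi$. An unmarked occurrence of $k$ is
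simply replaced by $\mu_e$, and we denote this replacement by a prime. A string
carried by the family $(\mu_e\kappa)_e$ is carried by $u$. So, by
Proposition~\ref{subst}, a string carried by $(w'_e)_e$ is carried by $w$ or by
$u$. If $w$ does not end with $\bar k$, then $v=w'$ and we are done.

Now let $w_e=\delta_e\,k\,\sigma_e\,\bar k$, where the displayed $k$ is the
marked one. Put $\theta_e=\delta'_e\,\mu_e\,\sigma'_e$. Then
$$w'_e=\theta_e\bar k,\qquad
v_e=\delta'_e\;u_e[\phi\la\sigma'_e]=\theta_e\;\nu_e[\phi\la\sigma'_e].$$
The skeleton of $v_e$ is that of $\theta_e$, followed by the new symbols of $u$
other than $\phi$. It does not depend on $e$.

Suppose that $u$ has a mark. If $\phi\notin\pre(u_e)$, then $\pre(v_e)$ consists
of $\pre(u_e)$ and of the symbols of $\delta'_e$. Otherwise it consists of
$\pre(u_e)\setminus\{\phi\}$ and of all the symbols of $\theta_e$. This is
monotone in $\pre(w_e)$ and $\pre(u_e)$, so $(*)$ holds for $v$.

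Let $v$ carry $s$. If $g_0$ occurs twice in $\theta_2$, then $g_0,\dots,g_f$
occur in $\theta_2$ by (C1). In this case $w'$ carries $s$, with $\bar k$ in
place of $g_z$ if necessary, and we are done.

So assume that $g_0$ occurs at most once in $\theta_2$. By (C6), $g_z$ does not
occur in $\theta_2$. From $g_0\lhd_1g_z$ we obtain:
\begin{quote}
$(\dagger)$ if $g_0$ occurs in $\theta_2$ but not in $\mu_2$, then it does not
occur in $u$ before $g_z$.
\end{quote}
If $g_0$ occurred in $\delta'_2$, it would occur neither in $\mu_2$ nor in
$\sigma'_2$, and (C6) would fail by $(\dagger)$. So $g_0$ does not occur in
$\delta'_2$. By $(*)$ it occurs in no $\delta'_e$, and then no witness occurs in
any $\delta'_e$.

For a witness $g$, let $\hat g=\phi$ if $g$ occurs in $\theta_e$ but not in
$\mu_e$, and let $\hat g=g$ otherwise. In the first case $g$ occurs in every
$\sigma'_e$. As in Proposition~\ref{subst}, the symbols $\hat g$ satisfy
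(C1)--(C5) in $u$.

It remains to check (C6). If $\hat g_0=\phi$, then by $(\dagger)$ the two
occurrences of $g_0$ before $g_z$ come from two copies of $\sigma'_2$. If
$\hat g_0=g_0$, then $g_0$ does not occur in $\sigma'_2$, and both occurrences
belong to $u_2$. So $u$ carries $s$.
\end{proof}

\begin{proposition}\label{markmain}
Proposition~\ref{main} holds for the new generators and for programs that may
contain gates. In (ii), $a_0$ is a gate, $z=\bar a_0$, and the second $a_0$ of
$M_2$ is the marked one.
\end{proposition}

\begin{proof}
We repeat the proof, using Propositions~\ref{markstep} and~\ref{marksubst}.
There is one more kind of program, $(k~\lambda z.M')$. It prefixes the words of
$M'$ with $k$, and if they end with $z$ it marks this first occurrence. This
preserves $(*)$, and by Proposition~\ref{subst} no new string is carried. For
(ii), observe that the correspondence (R1) respects the marks.
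\end{proof}

\section{Undecidability Proofs}

\begin{theorem}\label{th1}
No algorithm decides, given a closed simply typed term $F:A\ra\Nat$ with
$o(A)\leq5$, whether $(F~X)=\overline2$ has a closed solution.
\end{theorem}

\begin{proof}
Let $n$ be the length of $s^0$. Let $A$ be the type of the terms
$$\lambda\vec\Phi\,\Omega\,a_0\dots a_{n+1}\,q\,f\,z\,\bot.\;M$$
where $M$ is a program. This type has order five, and every closed normal term
of type $A$ has this form.

Let $\mathcal T$ be the set of triples $(e,a,a')$ such that $a\lhd_ea'$ is one
of the conditions (C1)--(C5) for carrying $s^0$ at
$(a_0,\dots,a_{n+1},q,f,z)$. We add to it the two triples $(4,a_{n+1},q)$ and
$(5,q,f)$. For any triple $(e,a,a')$ let
$$n_{e,a,a'}=\lambda g\kappa.\,(X~\vec\Phi_e~\Omega_e)
[a\la g,\;a'\up\kappa,\;z\up\kappa,\;\bot\up g\,g\,\kappa],$$
where the other letters receive $I$. Let $F$ be the abstraction over $X$ of the
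product
$$n_{2,a_0,z}\cdot\prod_{\tau\in\mathcal T}(n_\tau\cdot n_\tau).$$
For a closed $X$ all the factors are numerals. So $(F~X)=\overline2$ if and only
if $n_{2,a_0,z}=\overline2$ and $n_\tau=\overline1$ for all $\tau\in\mathcal T$.

Suppose that $X$ is a solution, with body $M$. As $n_{1,a_0,z}=\overline1$, the
words $M_e$ do not end with $\bot$, so they end with $z$. Then $n_{e,a,a'}$
counts the occurrences of $a$ in $M_e$ that are not preceded by $a'$. Each of
the letters $a_0,\dots,a_{n+1},q,f$ is the middle member of a triple of
$\mathcal T$ whose last member is the next symbol of the list. Hence all these
symbols occur, in the listed order, and (C1)--(C6) hold. By
Proposition~\ref{main}(i), $\varepsilon$ is derivable from $s^0$.

Conversely, if $\varepsilon$ is derivable, the program of
Proposition~\ref{main}(ii) gives a solution. The conditions for the two added
triples follow from (C4). We conclude by Proposition~\ref{post}.
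\end{proof}

\begin{theorem}\label{th2}
No algorithm decides, given a closed simply typed term $F:A\ra\Nat$ with
$o(A)\leq6$, whether $(F~X)=\overline1$ has a closed solution.
\end{theorem}

\begin{proof}
We use the generators of Section~3. Now $a_0$ is a gate, the argument $z$ is
removed, and $A$ has order six. The terms $n_\tau$ are defined as before, where
passing $g$ for $a_0$ and $\kappa$ for $z$ means passing
$\lambda\phi.\,g\,\phi\,\kappa$. Let
$$n'=\lambda g\kappa.\,(X~\vec\Phi_2~\Omega_2)
[a_0\la\lambda\phi.\,\phi\,\phi\,\kappa,\;f\la g,\;\bot\up g\,g\,\kappa],$$
$$F=\lambda X.\;n'\cdot\prod_{\tau\in\mathcal T}n_\tau.$$

Let $X$ be a solution, with body $M$. As before, the words $M_e$ end with
$\bar a_0$, the symbols occur in the listed order, and (C1)--(C5) hold. Write
$M_2=\delta\,a_0\,\sigma\,\bar a_0$ at the mark. The numeral $n'$ is the number
of occurrences of $f$ in $\delta\sigma\sigma$. It equals $\overline1$, so $f$
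occurs in $\delta$. Since $a_0<f$, the gate $a_0$ occurs in $\delta$ too, and
(C6) holds. By Proposition~\ref{markmain}, $\varepsilon$ is derivable from
$s^0$.

Conversely, in the program given by that proposition, the only $f$ of $M_2$
precedes the mark. So this program gives a solution.
\end{proof}

\begin{theorem}\label{th3}
Let $b$ be a closed simply typed term. If $b$ is an atomic projection, matching
against $b$ is decidable. Otherwise it is undecidable, even for unknowns of
order at most seven.
\end{theorem}

\begin{proof}
The first statement is Proposition~\ref{atoms}. For the second, write the normal
form of $b$ as $\lambda\vec x.\,b_0$, where $b_0=C[b_1]$, $b_1:U$ and
$$C[M]=(y~(\lambda\vec z.M)~b_2\dots b_l),\qquad l\geq1.$$
The variables $\vec z$ may be free in $b_1$. For this reason we pass $b_1$ along
as an argument, by replacing $U$ with $L$ in all types. We write $A^*$ and $X^*$
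for the results of this replacement.

\smallskip\noindent{\it A retraction.} With an end $\bot$, define the usual
terms $\iota_A:A\ra A^*$ and $\pi_A:A^*\ra A$ by
$$\iota_U=\lambda u\kappa.\,u,\qquad\pi_U=\lambda g.(g~\bot),$$
$$\iota_{A\ra B}=\lambda g.\;\iota_B\circ g\circ\pi_A,\qquad
\pi_{A\ra B}=\lambda g.\;\pi_B\circ g\circ\iota_A.$$
Consider the logical relation on open terms that relates $u:U$ to
$(\iota_U~u)$. By induction on types, every $u$ is related to $(\iota~u)$, and
if $u$ is related to $u'$ then $(\pi~u')=u$. A closed term $X$ is related to
$X^*$, so $(\pi~X^*)=X$.

\smallskip\noindent{\it A model.} Interpret $U$ by $(\mathbb N,\leq)$, and
function types by sets of monotone functions. Interpret $y$ by the function that
returns $1$ plus the value of its first argument at zero arguments. Interpret
$\bot$ and all other free variables by zero. In this model
$\iota\circ\pi\leq\mathrm{id}$ at type $U$, and hence at every type. Let
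$N\geq1$ be the value of $b_0$.

\smallskip\noindent{\it The reduction.} Take $F:A\ra\Nat$ from the proof of
Theorem~\ref{th2}, and let $F_N=\lambda X.(F~X)^N$. For a variable $Y:A^*$,
which has order seven, put
$$n=(F_N~(\pi~Y)),\qquad S=\lambda g\kappa.\,C[(g~b_1)],\qquad
T=(F_N^*~Y~S~I~b_0),$$
$$G=\lambda Y\vec x.\;\big(n~I~(n~(\lambda\kappa.T)~\bot)\big)
[\bot\la C[b_0]].$$
If $(F~X)=\overline1$, then $Y=X^*$ gives $n=\overline1$ and $T=C[b_1]=b_0$. So
$(G~Y)=b$.

Conversely, let $(G~Y)=b$ with $Y$ closed. The only free variable of $n$ is
$\bot$, so $n$ is a numeral or has the form $\lambda g\kappa.\,g^j\bot$. Unless
$n$ is a positive numeral, $(G~Y)=\lambda\vec x.\,C[b_0]$, which differs from
$b$. So $n$ is a positive numeral and $T=b_0$. It follows that
$(F~(\pi~Y))=\overline i$ for some $i\geq1$, and that $n=\overline{i^N}$.

In the model we have
$$n=(\pi~(F_N^*~(\iota~(\pi~Y))))\leq(\pi~(F_N^*~Y)).$$
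We also have $(\iota~\mathrm{succ})\leq S$ and $(\iota~0)\leq I$. Therefore
$$i^N=(n~\mathrm{succ}~0)\leq(F_N^*~Y~(\iota~\mathrm{succ})~(\iota~0)~0)
\leq T=N,$$
and so $i=1$. Thus $(\pi~Y)$ solves $(F~X)=\overline1$. The type $A$ has an
argument of type $U$, so it is inhabited, and Proposition~\ref{closed} gives a
closed solution.
\end{proof}

\begin{corollary}
In each of the eight calculi of the cube, matching is undecidable for problems
with one existential variable, whose type is closed and of order five. This
holds whether or not solutions are required to be closed.
\end{corollary}

\begin{proof}
The type $A$ in the proof of Theorem~\ref{th1} is inhabited, so
Proposition~\ref{closed} applies.
\end{proof}

\begin{corollary}
It is undecidable whether a closed simply typed term has a closed right inverse
modulo $\beta\eta$.
\end{corollary}

\begin{proof}
Given $F:A\ra\Nat$, let $p$ have type $(A\ra\Nat\ra U)\ra U$, and put
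$$p_1=\lambda\vec y.(p~\lambda Xn.(X~\vec y)),\qquad
p_2=\lambda g\kappa.(p~\lambda Xn.(n~g~\kappa)),\qquad
F'=\lambda p.\,(F~p_1)\cdot p_2.$$
If $(F~X)=\overline1$, then $\lambda nc.(c~X~n)$ is a right inverse of $F'$. If
$G$ is a right inverse of $F'$, then $p=(G~\overline1)$ satisfies
$(F~p_1)=\overline1$. We conclude by Theorem~\ref{th2}.
\end{proof}

\section*{Conclusion}

Together with Padovani's theorems, these results give two exact boundaries for
simply typed matching over one atomic type, modulo $\beta\eta$. With a bound on
the order, the problem is decidable exactly when the bound is at most four. With
a fixed closed right-hand side and no bound on the order, it is decidable
exactly for the atomic projections.

Matching is also undecidable in $\lambda\underline\omega$, which answers a
question of the erratum to \cite{Dowek91}, and at finite order in $\lambda2$,
which answers a question of \cite{Dowek93}.

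We do not settle the fourth order in these two calculi, or the third order in
$\lambda\omega$. Nor do we know whether the orders six and seven in
Theorems~\ref{th2} and~\ref{th3} can be lowered.

\begin{thebibliography}{99}

\bibitem{Barendregt} H. Barendregt, Introduction to generalized type systems,
{\it Journal of Functional Programming} 1(2), 1991, 125--154.

\bibitem{Dowek91} G. Dowek, L'indécidabilité du filtrage du troisième ordre dans
les calculs avec types dépendants ou constructeurs de types, {\it C. R. Acad.
Sci. Paris}, I, 312(12), 1991, 951--956. With its erratum: arXiv:2309.11819.

\bibitem{Dowek93} G. Dowek, The undecidability of pattern matching in calculi
where primitive recursive functions are representable, {\it Theoretical Computer
Science} 107, 1993, 349--356.

\bibitem{Dowek94} G. Dowek, Third order matching is decidable, {\it Annals of
Pure and Applied Logic} 69, 1994, 135--155.

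\bibitem{Dudenhefner} A. Dudenhefner, Mechanized undecidability of higher-order
beta-matching (extended version), arXiv:2602.02091, 2026.

\bibitem{Geuvers} H. Geuvers, The Church--Rosser property for
$\beta\eta$-reduction in typed $\lambda$-calculi, {\it Logic in Computer
Science}, 1992.

\bibitem{Huet} G. Huet, {\it Résolution d'équations dans des langages d'ordre
$1,2,\dots,\omega$}, Thèse d'État, Université Paris VII, 1976.

\bibitem{Joly} T. Joly, On $\lambda$-definability I: the fixed model problem and
generalizations of the matching problem, {\it Fundamenta Informaticae} 65, 2005.

\bibitem{Loader01} R. Loader, The undecidability of $\lambda$-definability, in
{\it Logic, Meaning and Computation}, Kluwer, 2001.

\bibitem{Loader03} R. Loader, Higher order $\beta$ matching is undecidable,
{\it Logic Journal of the IGPL} 11(1), 2003, 51--68.

\bibitem{Padovani96} V. Padovani, Decidability of all minimal models, {\it Types
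for Proofs and Programs (TYPES '95)}, LNCS 1158, 1996.

\bibitem{Padovani00} V. Padovani, Decidability of fourth-order matching,
{\it Mathematical Structures in Computer Science} 10(3), 2000, 361--372.

\bibitem{Post43} E. Post, Formal reductions of the general combinatorial
decision problem, {\it American Journal of Mathematics} 65, 1943, 197--215.

\bibitem{Post47} E. Post, Recursive unsolvability of a problem of Thue,
{\it Journal of Symbolic Logic} 12, 1947, 1--11.

\bibitem{Spring1} J. Springintveld, Third-order matching in the presence of type
constructors, {\it Typed Lambda Calculi and Applications}, LNCS 902, 1995,
428--442.

\bibitem{Spring2} J. Springintveld, Third-order matching in the polymorphic
lambda calculus, {\it Higher-Order Algebra, Logic, and Term Rewriting
(HOA '95)}, LNCS 1074, 1996.

\bibitem{Statman} R. Statman, Completeness, invariance and
$\lambda$-definability, {\it Journal of Symbolic Logic} 47, 1982, 17--26.

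\bibitem{Stirling} C. Stirling, Decidability of higher-order matching,
{\it Logical Methods in Computer Science} 5(3:2), 2009, 1--52.

\bibitem{Urzyczyn} P. Urzyczyn, Inhabitation of low-rank intersection types,
{\it Typed Lambda Calculi and Applications}, LNCS 5608, 2009.

\end{thebibliography}

\end{document}
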